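\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Phib}{\overline{\Phi}}

\begin{document}

\title{\bf A Theory of Order-Invariant Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a stopping rule order-invariant if the event that sampling has ended by time $n$ does not depend on the order of the first $n$ observations. Truncated inverse sampling is an example, and so are all budget and quota rules. We prove that fixed-sample inference survives every such rule. After at most $2/\eta$ of the independent observations are altered on average, the sample size is, up to a factor $e^\eta$, independent of the data. This bound is the same for all rules and distributions, and its order is optimal. As a result, Anscombe's theorem holds for stable statistics whenever the sample size tends to infinity. In finite samples, the Clopper--Pearson and hypergeometric intervals keep their coverage, McDiarmid's inequality keeps its exponent, and sums of $[0,1]$-valued variables obey a Berry--Esseen bound of optimal order. Outside the extreme tails, a test based on such a sum keeps its level if its critical values are raised by $6$. No iterated logarithm appears.
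\end{abstract}

\section{Introduction}

In many applications the sample size is decided by the data. A survey runs until every stratum has met its quota, a simulation until its budget is spent, a trial until enough events have occurred, and a regression study until its design matrix is informative enough. The data are then usually analysed as though the sample size had been fixed. The oldest scheme of this kind is the inverse sampling of Haldane \cite{Haldane}, which stops when the sample sum reaches a threshold. Chen \cite{Chen} studied the version in which the sample size is also capped. He showed that the interval of Clopper and Pearson \cite{CP} and its hypergeometric analogue remain valid when they are computed at the realized sample size, and he obtained a Hoeffding-type interval for bounded means. His proofs identify each tail event of the estimator with a tail event of a fixed-length sum. This requires the rule to monitor the very sum that is being estimated.

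It is natural to ask how far this phenomenon extends. It cannot hold for all stopping rules. By the law of the iterated logarithm, intervals that are valid under all of them must be wider by a factor of order $\sqrt{\ln\ln n}$ \cite{Robbins,Howard}. Anscombe's theorem \cite{Anscombe} and its extensions \cite{BHR} avoid this loss asymptotically, but they assume that the normalized sample size converges in probability. The associated error bounds \cite{LR} are only of order $n^{-1/4}$ when the sample size fluctuates by $\sqrt n$, although the order $n^{-1/2}$ is known for renewal counts \cite{Englund}. Bias and unbiased estimation have been studied for budget rules by Pathak \cite{Pathak} and by Glynn and Heidelberger \cite{GH}, and for a broad class of adaptive thresholds by Ting \cite{Ting}. Finite-sample intervals for bounded means now attain the normal width \cite{MTR,Ming,Orabona}, but they do so at a sample size fixed in advance.

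In this paper we show that a single property of truncated inverse sampling suffices: the decision to have stopped does not depend on the order of the data. The rule may otherwise be arbitrary. It may use variables other than the one being analysed, it need not be known to the analyst, and its sample size need not concentrate. We answer two questions about such rules. The first is why they are harmless for general statistics. We show that each of them is close to a rule that ignores the data, once a bounded expected number of observations has been altered. The second is what they cost in finite samples. For a proportion the cost is zero, and for a bounded mean it is a bounded shift of the sample sum. To our knowledge, no limit theorem or tail bound of this accuracy was previously known to hold uniformly over such rules.

Several of our tools have well-known origins. The counting of pivotal observations is a form of the Margulis--Russo formula \cite{Margulis,Russo}. Coupling a conditioned sample to an unconditioned one in Hamming distance goes back to Marton \cite{Marton}. The proof for proportions orders the exit points of a planar region, as in Armitage \cite{Armitage}, and then uses the comparison of \cite{Chen}. The proof for bounded means is an instance of Stein's method \cite{Stein}. Its test function is the minimum of two integrated likelihood ratios, a device that Zhu and Duchi \cite{ZD} and Orabona \cite{Orabona} use, with product martingales, at a fixed sample size. The additions here are an exact identity at the stopping time and a smoothing argument that controls the last observation.

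Section 2 contains the results for general statistics. Section 3 treats binomial parameters and finite population proportions, Section 4 treats bounded means, and Section 5 concludes. All proofs are in the appendices.

Our notation is as follows. The indicator of an event is $\one\{\cdot\}$, and $x^{\pm}=\max\{\pm x,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Phib=1-\Phi$. The Hamming distance $d(Z,Z')$ is the number of positions at which two sequences differ. Convergence in distribution is written $\Rightarrow$. All sets and functions are assumed measurable.

\section{General Theory}

We consider two models for the data $Z=(Z_1,Z_2,\dots)$.
\begin{description}
\item[Model I.] The $Z_i$ are i.i.d.\ with values in a Polish space. We put $\kappa=1$.
\item[Model II.] $Z=(Z_1,\dots,Z_N)$ is a uniformly random ordering of $N$ distinct units. We put $\kappa=2$.
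\end{description}
Let $U_n$ be the multiset $\{Z_1,\dots,Z_n\}$. Let $\tau=\tau(Z)\ge1$ be a stopping time that is almost surely finite, and at most $N$ in Model II. We call $\tau$ \emph{order-invariant} if $\one\{\tau\le n\}$ is a symmetric function of $Z_1,\dots,Z_n$ for every $n$. Equivalently,
\[
\tau=\min\{n: U_n\in\A\},
\]
where $\A$ is a family of nonempty finite multisets that is closed under adding elements. In words, sampling ends when the data are enough, and more data would also have been enough.

Truncated inverse sampling is of this form. So are the rules that stop when a total cost $\sum_i c(Z_i)$ with $c\ge0$ reaches a budget, when all strata have met their quotas, when a given number of species or recaptures has been seen, when the least eigenvalue of a Gram matrix reaches a threshold, or when a graph of paired comparisons becomes connected. Constants are order-invariant, and so are minima and maxima of order-invariant rules. Repeated significance tests in general are not.

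The basic structural fact is the following.

\begin{theorem}\label{T1}
In either model, let $\tau$ be order-invariant and let $\eta>0$. One can construct $Z$, a sequence $Z'$ and a positive random variable $\nu$ on a common probability space so that
\begin{enumerate}
\item[(i)] $Z'$ has the same law as $Z$ and is independent of $\nu$;
\item[(ii)] $\nu<\tau(Z)\le e^{\eta}\nu$;
\item[(iii)] $\E\, d(Z,Z')\le 2\kappa/\eta$.
\end{enumerate}
Conversely, for every sufficiently small $\eta$ there is an inverse binomial sampling rule for which (i) and (ii) force $\E\,d(Z,Z')\ge 1/(200\eta)$.
\end{theorem}

The bound in (iii) does not depend on the rule, on the distribution, or on the size of $\tau$. Hence a statistic is hardly affected by the rule if it is insensitive to a few observations and to a small relative change of the sample size. The next theorem makes this precise.

\begin{theorem}\label{T2}
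(a) In either model, let $\tau$ be order-invariant with values in a set $R$ of integers. Let $g_n$, $n\in R$, be uniformly bounded functions of the data, each $c$-Lipschitz for $d$. Put
\[
\omega(\eta)=\sup_{x>0}\ \E\max_{n,n'\in R\cap(x,\,e^\eta x]}|g_n(Z)-g_{n'}(Z)|,
\]
where an empty maximum is $0$. Then, for every $\eta>0$,
\[
\Big|\E\, g_\tau(Z)-\sum_n\Pr\{\tau=n\}\,\E\, g_n(Z)\Big|\le\frac{2\kappa c}{\eta}+\omega(\eta).
\]

(b) In Model I, let $T_n=T_n(Z_1,\dots,Z_n)$ take values in a separable metric space with metric $\rho$, and let $T_n\Rightarrow T$. Suppose that altering one observation moves $T_n$ by at most $c_n$, where $c_n\to0$, and that Anscombe's continuity condition holds:
\begin{equation}\label{ans}
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \E\max_{n\le n'\le e^\eta n}\min\{1,\rho(T_n,T_{n'})\}=0 .
\end{equation}
Then $T_{\tau_r}\Rightarrow T$ for every sequence of order-invariant rules with $\tau_r\to\infty$ in probability.
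\end{theorem}

Since the sequence of rules is arbitrary, the convergence in (b) is uniform over all order-invariant rules with $\tau\ge m$, as $m\to\infty$. The assumption $c_n\to0$ cannot simply be omitted. For uniform observations on $[0,1]$, the statistic $T_n=n(1-\max_{i\le n}Z_i)$ satisfies (\ref{ans}) and has an exponential limit. If we stop at the first observation above $1-1/r$, the limit as $r\to\infty$ is instead the product of independent exponential and uniform variables.

For sums, a second moment is enough.

\begin{theorem}\label{T3}
In Model I, let $X_i=f(Z_i)$ take values in a separable Banach space, with mean $\mu$ and $\E\|X_1\|^2<\infty$. Put $S_n=X_1+\dots+X_n$. Suppose that $(S_n-n\mu)/\sqrt n\Rightarrow T$, as is automatic in finite dimension. Then
\[
\frac{S_{\tau_r}-\tau_r\mu}{\sqrt{\tau_r}}\Rightarrow T
\]
for every sequence of order-invariant rules with $\tau_r\to\infty$ in probability.
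\end{theorem}

The sample covariance converges almost surely. Therefore Student's interval, the delta method and least squares inference with i.i.d.\ covariates keep their asymptotic levels under their usual moment conditions, uniformly over order-invariant rules.

Exponential concentration of nonlinear statistics is also preserved.

\begin{theorem}\label{T4}
There is an absolute constant $C$ with the following property. In Model I, let $F$ be a real function of finite multisets that changes by at most $1$ when one element is added or replaced. Put $m_n=\E F(U_n)$. Then, for every order-invariant $\tau$ and every $x\ge0$,
\[
\Pr\big\{F(U_\tau)-m_\tau\ge(x+C)\sqrt\tau\big\}\le e^{-2x^2}.
\]
\end{theorem}

For constant $\tau$ and $C=0$ this is McDiarmid's inequality \cite{McD}. For general stopping times it fails for every $C$. The theorem applies, for instance, to $F(U_n)=\sup_f|\sum_{i\le n}(f(Z_i)-\E f(Z_1))|$, where $f$ ranges over a countable class of $[0,1]$-valued functions. It thus gives confidence bands for a distribution function, and uniform bounds over Vapnik--Chervonenkis classes, of width $O(\tau^{-1/2})$. The value of $C$ given by our proof is large.

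\section{Estimation of Binomial Parameters and Finite Population Proportions}

In this section $X_i=f(Z_i)\in\{0,1\}$ and $S_n=X_1+\dots+X_n$. Thus $S_n$ is binomial in Model I and hypergeometric in Model II. The rule may depend on every other feature of the observations. The fixed-sample tests need no correction at all.

\begin{theorem}\label{T5}
In either model, let $G_n(k)=\Pr\{S_n\ge k\}$. For every order-invariant $\tau$ and every $\alpha\in(0,1)$,
\[
\Pr\{G_\tau(S_\tau)\le\alpha\}\le\alpha .
\]
The same holds for the lower tail $\Pr\{S_n\le k\}$. Consequently, the Clopper--Pearson interval and the equal-tailed hypergeometric interval of level $1-\delta$, computed from $(\tau,S_\tau)$ as if $\tau$ were fixed, have coverage at least $1-\delta$.
\end{theorem}

Theorems 6 and 10 of \cite{Chen} are the case of truncated inverse sampling.

\section{Estimation of Bounded-Variable Means}

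In this section we work in Model I, and $X_i=f(Z_i)\in[0,1]$ has mean $\mu$ and variance $\sigma^2>0$. We write $X$ for a generic copy and $S_n$ for the sum. Define
\[
\psi(\theta)=\ln\E e^{\theta X},\qquad L_n(\theta,s)=e^{\theta s-n\psi(\theta)},
\]
\[
a_n(s)=\int_{-\infty}^0L_n(\theta,s)\,d\theta,\qquad
b_n(s)=\int_0^{1/2}L_n(\theta,s)\,d\theta,\qquad
\pi_n(s)=\frac{a_n(s)}{a_n(s)+b_n(s)},
\]
with $\pi_n(s)=1$ if $a_n(s)=\infty$. Thus $\pi_n$ is the posterior probability of $\{\theta<0\}$ in the exponential family generated by $X$, under the flat prior on $(-\infty,\frac12]$. The results of this section all follow from the fact that, after a bounded shift, it is a valid $p$-value.

\begin{theorem}\label{T6}
For every order-invariant $\tau$ and every $\alpha\in(0,1)$,
\[
\Pr\{\pi_{\tau+1}(S_\tau-2)\le\alpha\}\le\alpha .
\]
\end{theorem}

Comparing $\pi_n$ with the exact fixed-sample distribution gives the following.

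\begin{theorem}\label{T7}
Let $\tau$ be order-invariant and let $\alpha\in(0,1)$. Suppose that, for each value $n$ that $\tau$ can take, the number $q_n$ satisfies
\[
\Pr\{S_n>q_n\}\le\alpha\qquad\text{and}\qquad|q_n-n\mu|\le\frac{n\sigma^2}{5}-11 .
\]
Then $\Pr\{S_\tau\ge q_\tau+6\}\le\alpha$.
\end{theorem}

Critical values lie at a distance of order $\sigma\sqrt n$ from $n\mu$, so the second condition excludes only small values of $n\sigma^2$ and extreme tails. Some increase of the critical values is necessary. For uniform $X$ and exact quantiles $q_n$, stop at a given $n$ if $S_n>q_n$, and at $n+1$ otherwise. This rule is order-invariant and has $\Pr\{S_\tau>q_\tau\}>\alpha$.

Comparing $\pi_n$ with the normal distribution gives bounds with no such restriction.

\begin{theorem}\label{T8}
Let $\tau$ be order-invariant.

(a) For every real $z$ and either choice of sign,
\[
\Pr\big\{\pm(S_\tau-\tau\mu)\ge z\sigma\sqrt\tau+3z^2+9\big\}\le\Phib(z).
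\]

(b) If $\tau\ge m$, then
\[
\sup_x\left|\Pr\left\{\frac{S_\tau-\tau\mu}{\sigma\sqrt\tau}\le x\right\}-\Phi(x)\right|\le\frac{15}{\sigma\sqrt m}.
\]

(c) Let $z,z'\ge0$ and $V(u)=\sum_{i\le\tau}(X_i-u)^2$. The set of $u\in[0,1]$ such that
\[
|S_\tau-\tau u|<z\big(\sqrt{V(u)}+3z'+3\big)+3z^2+9
\]
contains $\mu$ with probability at least $1-2\Phib(z)-\Phib(z')$.
\end{theorem}

Part (a) has the form of Tusn\'ady's inequality for a fixed number of fair coins \cite{CarterPollard}. The order in (b) cannot be improved, even for Bernoulli variables and constant $\tau$. For fixed $z,z'$ and large $\tau$, the set in (c) has half-width asymptotic to $z\sigma/\sqrt\tau$. Unlike the interval in Theorem 14 of \cite{Chen}, it therefore adapts to the variance and uses a normal quantile.

\section{Conclusion}

The validity of fixed-sample methods under truncated inverse sampling is an instance of a general fact about order-invariant rules. Under every such rule, stable statistics keep their limit laws and their concentration, binomial and hypergeometric intervals stay valid, and tests for bounded means need only a bounded correction. The orders in Theorems \ref{T1} and \ref{T8}(b) are optimal, but we have not optimized the constants. For sampling without replacement we have proved only Theorems \ref{T1}, \ref{T2}(a) and \ref{T5}.

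\appendix

\section{Proof of Theorem \ref{T1}}

For $i\le n$, let $B_{i,n}$ be the event that $U_n$ belongs to $\A$ but $U_n$ with $Z_i$ removed does not. Exchanging $Z_i$ and $Z_n$ turns this event into $\{\tau=n\}$. Hence
\begin{equation}\label{piv}
\Pr(B_{i,n})=\Pr\{\tau=n\}.
\end{equation}

\begin{lemma}\label{Lcov}
Let $F$ depend on finitely many coordinates of $Z$ and be $1$-Lipschitz for $d$. Then
\[
|\mathrm{Cov}(\one\{\tau\le n\},F)|\le\kappa\, n\Pr\{\tau=n\}.
\]
\end{lemma}

\begin{proof}
If $n=0$, or if $n>N$ in Model II, the indicator is constant. Otherwise put $I=\one\{\tau\le n\}$. Let $I_i$ and $F_i$ be the $i$th differences of the Doob martingales of $I$ and $F$ along $Z_1,Z_2,\dots$. The covariance equals $\sum_{i\le n}\E[I_iF_i]$.

Fix $i\le n$. In Model I, obtain $\widetilde Z$ from $Z$ by replacing $Z_i$ with an independent copy. In Model II, obtain it by exchanging position $i$ with an independent uniform position in $\{i,\dots,N\}$. In both cases $(Z,\widetilde Z)$ is an exchangeable pair and $d(Z,\widetilde Z)\le\kappa$. Given $Z_1,\dots,Z_{i-1}$, the variable $\widetilde Z_i$ is independent of $Z$ and has the same law as $Z_i$.

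Let $\mathscr G$ be generated by $Z_1,\dots,Z_i,\widetilde Z_i$. It follows that $\E[F(Z)-F(\widetilde Z)\mid\mathscr G]=F_i(Z)-F_i(\widetilde Z)$, and likewise for $I$. Therefore
\[
\E[I_iF_i]=\tfrac12\,\E\Big[\E[I(Z)-I(\widetilde Z)\mid\mathscr G]\ \E[F(Z)-F(\widetilde Z)\mid\mathscr G]\Big],
\]
and so
\[
|\E[I_iF_i]|\le\tfrac\kappa2\Pr\{I(Z)\ne I(\widetilde Z)\}=\kappa\Pr\{I(Z)=1,\ I(\widetilde Z)=0\}.
\]
The first $n$ terms of $\widetilde Z$ contain $U_n$ with $Z_i$ removed. As $\A$ is closed under adding elements, the last event is contained in $B_{i,n}$. Now apply (\ref{piv}).
\end{proof}

We also use the Kantorovich--Rubinstein theorem \cite[Theorems 1.3 and 1.14]{Villani}. Let $P,Q$ be laws on a Polish space and let $d$ be a bounded lower semicontinuous metric. Then the least expected distance over all couplings is attained, and it equals the supremum of $\int F\,dP-\int F\,dQ$ over measurable $1$-Lipschitz $F$. The Hamming distance on a finite product is such a metric.

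For $u\in[0,1)$ and integers $j$, put $x_j=e^{(j+u)\eta}$ and $n_j=\lfloor x_j\rfloor$. For $n\ge1$,
\[
\int_0^1\#\{j:n_j=n\}\,du=\frac{\ln(1+1/n)}{\eta}\le\frac1{n\eta}.
\]
We may therefore fix $u$ so that $\sum_jn_j\Pr\{\tau=n_j\}\le1/\eta$. Let $\nu$ be the largest $x_j$ strictly below $\tau$. Then (ii) holds, and
\[
\one\{\nu=x_j\}=\one\{\tau\le n_{j+1}\}-\one\{\tau\le n_j\}.
\]

Suppose that $p_j=\Pr\{\nu=x_j\}>0$. Let $m=n_{j+1}$ in Model I and $m=N$ in Model II. By Lemma \ref{Lcov}, every $1$-Lipschitz function $F$ of $Z_1,\dots,Z_m$ satisfies
\[
\big|\E[F\mid\nu=x_j]-\E F\big|\le\frac{\kappa}{p_j}\big(n_j\Pr\{\tau=n_j\}+n_{j+1}\Pr\{\tau=n_{j+1}\}\big).
\]
Hence the law of $(Z_1,\dots,Z_m)$ given $\nu=x_j$ can be coupled to its unconditional law with expected distance at most the right side. On $\{\nu=x_j\}$, generate $(Z_1',\dots,Z_m')$ from this coupling. In Model I, put $Z_i'=Z_i$ for $i>m$; these coordinates are independent of the first $m$, which determine the event. Given $\nu=x_j$, the sequence $Z'$ has the unconditional law of $Z$. This proves (i). Multiplying the bound by $p_j$ and summing over $j$ proves (iii).

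For the converse, let the $Z_i$ be fair coins with partial sums $S_n$, let $\tau$ be the time of the $\gamma$th success, and put $n=2\gamma$. Assume (i), (ii) and $\eta\le1$. The event $E=\{\nu<n\}$ contains $\{\tau\le n\}=\{S_n\ge\gamma\}$. On $E\cap\{S_n<\gamma\}$, which has probability at most $\frac12$, we have $\gamma-S_n\le\tau-n\le2\eta n$. By (i), $\E[(S_n(Z')-\gamma)\one_E]=0$. Thus
\[
\E\,d(Z,Z')\ge\E[(S_n-\gamma)\one_E]\ge\E(S_n-\gamma)^+-\eta n\ge\frac{\sqrt n}{7}-\eta n .
\]
The last step uses $\E|W|\ge(\E W^2)^{3/2}(\E W^4)^{-1/2}\ge\sqrt{n/3}$ for $W=2S_n-n$. Taking $n\sim(14\eta)^{-2}$ gives the lower bound $(1+o(1))/(196\eta)$ as $\eta\downarrow0$. \qed

\section{Proof of Theorem \ref{T2}}

Take the coupling of Theorem \ref{T1} and write $\tau=\tau(Z)$. By (iii), $\E|g_\tau(Z)-g_\tau(Z')|\le2\kappa c/\eta$. Let $e_-(x)$ and $e_+(x)$ be the expectations of the minimum and the maximum of $g_n(Z)$ over $n\in R\cap(x,e^\eta x]$. By (i) and (ii), both $\E\, g_\tau(Z')$ and $\sum_n\Pr\{\tau=n\}\E\, g_n(Z)$ lie between $\E\, e_-(\nu)$ and $\E\, e_+(\nu)$. Since $e_+-e_-\le\omega(\eta)$, this proves (a).

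For (b), let $G$ be a $1$-Lipschitz function with values in $[0,1]$. For fixed $m$, the rule $\max\{\tau_r,m\}$ is order-invariant and equals $\tau_r$ with probability tending to $1$. Apply (a) to this rule, with $g_n=G(T_n)$ and $R=\{m,m+1,\dots\}$. It shows that $\limsup_r|\E G(T_{\tau_r})-\E G(T)|$ is at most
\[
\frac2\eta\sup_{n\ge m}c_n+2\sup_{n\ge m}\E\max_{n\le n'\le e^\eta n}\min\{1,\rho(T_n,T_{n'})\}+\sup_{n\ge m}|\E G(T_n)-\E G(T)|.
\]
Let $m\to\infty$ and then $\eta\downarrow0$. \qed

\section{Proof of Theorem \ref{T3}}

Assume $\mu=0$ and put $T_n=S_n/\sqrt n$. For $n\le n'\le e^\eta n$,
\[
\|T_{n'}-T_n\|\le\frac\eta2\|T_n\|+\frac{\|S_{n'}-S_n\|}{\sqrt n}.
\]
Etemadi's maximal inequality states that $\Pr\{\max_{k\le\ell}\|S_k\|>3x\}\le3\max_{k\le\ell}\Pr\{\|S_k\|>x\}$. It gives
\[
\Pr\Big\{\max_{n\le n'\le e^\eta n}\|S_{n'}-S_n\|>3\varepsilon\sqrt n\Big\}\le3\sup_k\Pr\Big\{\|T_k\|>\frac{\varepsilon}{\sqrt{e^\eta-1}}\Big\}.
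\]
The variables $\|T_k\|$ are tight, so (\ref{ans}) holds.

By the second moment assumption and the Borel--Cantelli lemma, $M_n=\max_{i\le n}\|X_i\|/\sqrt n\to0$ almost surely. Choose $n_1<n_2<\cdots$ with $\Pr\{\sup_{n\ge n_k}M_n>1/k\}\le2^{-k}$. Put $\varepsilon_n=1/k$ for $n_k\le n<n_{k+1}$, and $\varepsilon_n=1$ for $n<n_1$. Then, almost surely,
\[
\widetilde T_n=\frac1{\sqrt n}\sum_{i\le n}X_i\one\{\|X_i\|\le\varepsilon_n\sqrt n\}
\]
equals $T_n$ for all large $n$. Hence $\widetilde T_n$ satisfies the hypotheses of Theorem \ref{T2}(b) with $c_n=2\varepsilon_n$, and $\Pr\{\widetilde T_{\tau_r}\ne T_{\tau_r}\}\to0$. \qed

\section{Proof of Theorem \ref{T4}}

Here and in the next two appendices we may assume that $\tau$ is bounded. Indeed, $\min\{\tau,M\}$ is order-invariant and equals $\tau$ with probability tending to $1$ as $M\to\infty$.

\begin{lemma}\label{Lexp}
Let $\chi$ be a positive function on the positive integers with $|\chi(m+1)-\chi(m)|\le\beta\chi(m)$ for all $m$. For all $n\ge1$ and $\lambda\ge0$,
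\[
\E\big[\chi(\tau)e^{\lambda F(U_n)}\big]\le\exp\big(n\beta e^\lambda(e^\lambda-1)\big)\ \E\chi(\tau)\ \E e^{\lambda F(U_n)}.
\]
\end{lemma}

\begin{proof}
Let $Z^*$ be an independent copy of $Z$, and let $\xi_1,\xi_2,\dots$ be uniform on $[0,1]$, independent of each other and of $(Z,Z^*)$. For $u\in[0,1]$, put $Y_l=Z_l$ if $\xi_l\le u$, and $Y_l=Z_l^*$ otherwise. Define
\[
g(Y)=e^{\lambda F(\{Y_1,\dots,Y_n\})},\qquad\Lambda(u)=\E[\chi(\tau(Z))\,g(Y)].
\]
We must bound $\Lambda(1)/\Lambda(0)$. The function $\Lambda$ is a polynomial, and $\Lambda'(u)=\sum_{i\le n}\E[\chi(\tau)\Delta_i]$. Here $\Delta_i$ is the value of $g$ with $Y_i$ set to $Z_i$, minus its value with $Y_i$ set to $Z_i^*$. One of these two values is $g(Y)$, so $|\Delta_i|\le(e^\lambda-1)g(Y)$.

Let $\tau_i\ge\tau$ be the first $m$ such that $\{Z_l:l\le m,\ l\ne i\}\in\A$. Exchanging $Z_i$ and $Z_i^*$ fixes $\tau_i$ and reverses the sign of $\Delta_i$. Thus $\E[\chi(\tau_i)\Delta_i]=0$. The event $\{\tau\le m<\tau_i\}$ is empty for $m<i$ and equals $B_{i,m}$ for $m\ge i$. Therefore
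\[
\Lambda'(u)=\sum_{i\le n}\E[(\chi(\tau)-\chi(\tau_i))\Delta_i]\le\beta(e^\lambda-1)\sum_{i\le n}\sum_{m\ge i}\chi(m)\,\E[\one_{B_{i,m}}g(Y)].
\]
Now exchange the triples $(Z_i,Z_i^*,\xi_i)$ and $(Z_m,Z_m^*,\xi_m)$. This turns $B_{i,m}$ into $\{\tau=m\}$ and replaces at most one element of $\{Y_1,\dots,Y_n\}$. Hence $\E[\one_{B_{i,m}}g(Y)]\le e^\lambda\E[\one\{\tau=m\}g(Y)]$. We obtain $\Lambda'\le n\beta e^\lambda(e^\lambda-1)\Lambda$, and the lemma follows by integration.
\end{proof}

Put $W_n=F(U_n)-m_n$. Then $|W_n|\le n$ and $|W_{n+1}-W_n|\le2$. Also $\E e^{\lambda W_n}\le e^{n\lambda^2/8}$ by the method of bounded differences \cite{McD}.

For $j\ge1$, let $\chi_j(m)=\exp(-|m-j^2|/j)$. This function satisfies the hypothesis of Lemma \ref{Lexp} with $\beta=2/j$. Since $\chi_j(m)\le e^{-|\sqrt m-j|}$, we have $\sum_j\chi_j(m)\le4$. Let $J=\lfloor\sqrt\tau\rfloor$. Then $0\le\tau-J^2\le2J$, so $\chi_J(\tau)\ge e^{-2}$ and $W_{J^2}\ge W_\tau-4J$.

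Let $y>0$. If $j<y$, the event $\{W_{j^2}\ge yj\}$ is empty. If $j\ge y$, apply Lemma \ref{Lexp} with $n=j^2$ and $\lambda=4y/j\le4$. Here $n\beta e^\lambda(e^\lambda-1)\le2j\lambda e^{8}=Ky$, where $K=8e^8$. Thus
\[
\Pr\{J=j,\ W_{j^2}\ge yj\}\le e^{2-4y^2}\,\E\big[\chi_j(\tau)e^{\lambda W_{j^2}}\big]\le e^{2+Ky-2y^2}\,\E\chi_j(\tau).
\]
Summing over $j$ gives
\[
\Pr\{W_\tau\ge(y+4)\sqrt\tau\}\le\Pr\{W_{J^2}\ge yJ\}\le4e^{2+Ky-2y^2}.
\]
For $y=x+K/2+2$ we have $2y^2-Ky\ge2(x+2)^2\ge2x^2+8$. The theorem follows with $C=K/2+6$. \qed

\section{Proof of Theorem \ref{T5}}

We may assume that $X_1$ is not constant. Split $Z$ into the list of observations with $f=1$ and the list with $f=0$, each in order of appearance. In both models this pair of lists is independent of the sequence $(X_i)$. Condition on the lists.

Let $\Gamma$ be the set of pairs $(k,l)$ such that the first $k$ terms of the first list and the first $l$ terms of the second form a multiset outside $\A$. In Model II, $k$ and $l$ are limited by the lengths of the lists. The set $\Gamma$ is closed under decreasing either coordinate, and $\tau$ is the first time that $(S_n,n-S_n)$ leaves $\Gamma$.

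Call $(k,l)\notin\Gamma$ an exit point if $(k-1,l)$ or $(k,l-1)$ lies in $\Gamma$. There are finitely many exit points, because $\tau$ is bounded. No exit point exceeds another strictly in both coordinates, since the smaller one would then lie in $\Gamma$. So, for any two exit points,
\[
k'-l'\ge k-l\quad\text{implies}\quad k'\ge k\ \text{ and }\ l'\le l .
\]

Among the exit points with $G_{k+l}(k)\le\alpha$, choose $(k,l)$ with the least value of $k-l$. If there is none, there is nothing to prove. Put $n=k+l$. If $G_\tau(S_\tau)\le\alpha$, the implication above gives $S_\tau\ge k$ and $\tau-S_\tau\le l$. When $n\ge\tau$, we get $S_n\ge S_\tau\ge k$. When $n<\tau$, we get $n-S_n\le\tau-S_\tau\le l$, and again $S_n\ge k$. The conditional probability of $\{G_\tau(S_\tau)\le\alpha\}$ is therefore at most $G_n(k)\le\alpha$.

The statement for the lower tail follows on replacing $f$ by $1-f$. Each of the two intervals misses the true parameter only if one of the two tail probabilities at that parameter is at most $\delta/2$. \qed

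\section{Proof of Theorem \ref{T6}}

For a sequence $h=(h_n)$ of functions and $y\in[0,1]$, define
\[
(\mathcal D_yh)_n(s)=(s-ny)h_n(s)-n\,\E[(X-y)h_{n+1}(s+X)].
\]
Order-invariance is used only in the following identity.

\begin{lemma}\label{Lid}
If $\tau$ is bounded and order-invariant, and each $h_n$ is bounded on $[0,n]$, then
\[
\E\big[(\mathcal D_{X_\tau}h)_\tau(S_\tau)\big]=0 .
\]
\end{lemma}

\begin{proof}
Fix $n\ge1$, and put $H=h_{n+1}(S_{n+1})$ and $Q=S_{n+1}-(n+1)X_{n+1}$. Symmetry in the first $n+1$ observations gives $\E[QH;\tau>n+1]=0$. Symmetry in the first $n$ observations gives
\[
\E[QH;\tau>n]=n\,\E[(X_n-X_{n+1})H;\tau>n].
\]
Exchanging $Z_n$ and $Z_{n+1}$ gives $\E[(X_n-X_{n+1})H;\tau>n-1]=0$. Together these yield
\[
\E[QH;\tau=n+1]=n\,\E[(X_{n+1}-X_n)H;\tau=n].
\]
Sum over $n\ge1$. Since $S_\tau-\tau X_\tau=0$ when $\tau=1$, we obtain
\[
\E[(S_\tau-\tau X_\tau)h_\tau(S_\tau)]=\E[\tau(X_{\tau+1}-X_\tau)h_{\tau+1}(S_\tau+X_{\tau+1})].
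\]
Finally, $X_{\tau+1}$ is a copy of $X$ independent of $(\tau,S_\tau,X_\tau)$.
\end{proof}

Let $x_*$ be the essential infimum of $X$. If $s\le nx_*$, then $L_n(\theta,s)\ge1$ for $\theta<0$, so $a_n(s)=\infty$. If $s>nx_*$, then $L_n(\theta,s)$ decays exponentially as $\theta\to-\infty$. On $(nx_*,\infty)$ the function $a_n$ decreases continuously and strictly from $\infty$ to $0$, while $b_n$ is positive, continuous and increasing. Hence
\[
D_n=\alpha b_n-(1-\alpha)a_n
\]
is nondecreasing and has a unique zero $\zeta_n$. Moreover, $\pi_n(s)\le\alpha$ if and only if $s\ge\zeta_n$. We must therefore prove that
\begin{equation}\label{goal}
\Pr\{S_\tau\ge\zeta_{\tau+1}+2\}\le\alpha .
\end{equation}

We have $\E L_{n+1}(\theta,s+X)=L_n(\theta,s)$ and $\E[XL_{n+1}(\theta,s+X)]=\psi'(\theta)L_n(\theta,s)$. Thus $\mathcal D_y$ maps $L_n(\theta,\cdot)$ to $(s-n\psi'(\theta))L_n=\partial L_n/\partial\theta$, whatever the value of $y$. Integrating over $\theta$ gives
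\begin{equation}\label{exact}
(\mathcal D_ya)_n(s)=1\quad(s>nx_*),\qquad(\mathcal D_yb)_n(s)=L_n(\tfrac12,s)-1\ge-1 .
\end{equation}
Now put $h_n=\min\{\alpha b_n,(1-\alpha)a_n\}$ and
\[
r_n(s)=\begin{cases}
n\,\E[(1-X)D_{n+1}^+(s+X)]&\text{for }s<\zeta_n,\\
n\,\E[(1-X)D_{n+1}^-(s+X)]&\text{for }s\ge\zeta_n.
\end{cases}
\]

\begin{lemma}\label{Lmin}
For all $s$ and all $y\in[0,1]$, we have $(\mathcal D_yh)_n(s)\ge\one\{s\ge\zeta_n\}-\alpha-r_n(s)$.
\end{lemma}

\begin{proof}
If $s<\zeta_n$, write $h_n(s)=\alpha b_n(s)$ and $h_{n+1}=\alpha b_{n+1}-D_{n+1}^+$. Then
\[
(\mathcal D_yh)_n(s)=\alpha(\mathcal D_yb)_n(s)+n\,\E[(X-y)D_{n+1}^+(s+X)].
\]
If $s\ge\zeta_n$, then $a_{n+1}(s+X)$ is integrable. Write $h_n(s)=(1-\alpha)a_n(s)$ and $h_{n+1}=(1-\alpha)a_{n+1}-D_{n+1}^-$. Then
\[
(\mathcal D_yh)_n(s)=(1-\alpha)(\mathcal D_ya)_n(s)+n\,\E[(X-y)D_{n+1}^-(s+X)].
\]
In both cases use (\ref{exact}) and $X-y\ge-(1-X)$.
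\end{proof}

\begin{lemma}\label{Lrem}
We have $\zeta_{n+1}\ge\zeta_n$, and $r_n(s)=0$ for $s\ge\zeta_{n+1}$. Moreover,
\[
\int_{-\infty}^\infty\max\{1,e^{-u}\}\,r_n(\zeta_n+u)\,du\le1 .
\]
\end{lemma}

\begin{proof}
Put $x_0=\zeta_{n+1}-\zeta_n$ and $g(x)=D_{n+1}(\zeta_n+x)$. The function $g$ is nondecreasing and has the sign of $x-x_0$. Since $\E g(X)=D_n(\zeta_n)=0$, we have $0\le x_0\le1$. This gives the first two claims.

By (\ref{exact}), $(\mathcal D_0D)_n(\zeta_n)\ge-1$. As $D_n(\zeta_n)=0$, this says that
\begin{equation}\label{one}
n\,\E[(X-x_0)g(X)]=n\,\E[Xg(X)]\le1 .
\end{equation}

Exchange the integral in the lemma with the expectation defining $r_n$, and fix $X=x$. If $x>x_0$, only $u\in(x_0-x,0)$ contributes. There $g^+(x+u)\le g(x)$ and $(1-x)e^{-u}\le(1-x)e^x\le1$. If $x\le x_0$, only $u\in[0,x_0-x)$ contributes. There $g^-(x+u)\le|g(x)|$ and $1-x\le1$. In both cases the integral over $u$ is at most $n(x-x_0)g(x)$. Now apply (\ref{one}).
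\end{proof}

The remainder $r_n$ may be large at individual points, but Lemma \ref{Lrem} allows us to remove it by averaging over shifts. Define
\[
H_n(s)=\int_0^\infty h_n(s-2+v)e^{-v}\,dv .
\]
The function $e^{-s/2}h_n(s)$ is finite, nonnegative and nonincreasing, because only $\theta\le\frac12$ occurs in $a_n$ and $b_n$. In particular $H_n$ is locally bounded.

\begin{lemma}\label{Lsmooth}
For all $s$ and all $y\in[0,1]$, we have $(\mathcal D_yH)_n(s)\ge\one\{s\ge\zeta_{n+1}+2\}-\alpha$.
\end{lemma}

\begin{proof}
Put $s'=s-2$. From the definition of $\mathcal D_y$,
\[
(\mathcal D_yH)_n(s)=\int_0^\infty(\mathcal D_yh)_n(s'+v)e^{-v}\,dv+\int_0^\infty(2-v)h_n(s'+v)e^{-v}\,dv .
\]
The function $k(v)=e^{-v/2}h_n(s'+v)$ is nonincreasing, so $(2-v)k(v)\ge(2-v)k(2)$. The second integral is therefore at least $k(2)\int_0^\infty(2-v)e^{-v/2}\,dv=0$.

By Lemma \ref{Lmin}, the first integral is at least
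\[
-\alpha+\min\{1,e^{s'-\zeta_n}\}-\int_{s'}^\infty r_n(w)e^{s'-w}\,dw .
\]
For $w\ge s'$ we have $e^{s'-w}\le\min\{1,e^{s'-\zeta_n}\}\max\{1,e^{\zeta_n-w}\}$. By Lemma \ref{Lrem}, the last display is thus always at least $-\alpha$, and it equals $1-\alpha$ when $s'\ge\zeta_{n+1}$.
\end{proof}

Apply Lemma \ref{Lsmooth} with $(n,s,y)=(\tau,S_\tau,X_\tau)$ and take expectations. By Lemma \ref{Lid} the left side has mean zero. This proves (\ref{goal}). \qed

\section{Proof of Theorem \ref{T7}}

The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of a law on $[0,1]$. Hence $|\psi'''|\le\psi''$, and
\begin{equation}\label{curv}
\sigma^2e^{-|\theta|}\le\psi''(\theta)\le\sigma^2e^{|\theta|}.
\end{equation}
By (\ref{goal}), it is enough to show that $\zeta_{n+1}\le q_n+4$ for each value $n$ of $\tau$. Fix $n$ and put $L(\theta)=L_{n+1}(\theta,q_n+3)$.

By (\ref{curv}), $|\psi'(\theta)-\mu|\ge(1-e^{-1/4})\sigma^2\ge\sigma^2/5$ for $|\theta|\ge\frac14$. By hypothesis, $|q_n+3-(n+1)\mu|\le n\sigma^2/5-8$. So $(\ln L)'\le-8$ on $[\frac14,\infty)$, and $(\ln L)'\ge8$ on $(-\infty,-\frac14]$. Summing over consecutive intervals of length $\frac14$, and using $(e^2-1)^{-1}<0.16$, we get
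\[
\int_{1/2}^\infty L\le0.16\int_{1/4}^{1/2}L,\qquad\int_{-\infty}^{-1/2}L\le0.16\int_{-1/2}^{-1/4}L .
\]
Since $e^{1/4}>1.16$ and $e^{-1/4}<0.84$, it follows that
\begin{equation}\label{trunc}
b_{n+1}(q_n+4)=\int_0^{1/2}e^\theta L\ge\int_0^\infty L,\qquad
a_{n+1}(q_n+4)=\int_{-\infty}^0e^\theta L\le\int_{-1/2}^0L .
\end{equation}

Next apply Theorem \ref{T6} to the variables $1-X_i$ and the constant rule $n$. After the substitution $\theta\to-\theta$, its $p$-value is $p(S_n)$, where
\[
p(s)=\int_0^\infty L_{n+1}(\theta,s+3)\,d\theta\Big/\int_{-1/2}^\infty L_{n+1}(\theta,s+3)\,d\theta ,
\]
and $p(s)=1$ if the integrals diverge. This function is nondecreasing. Hence
\[
1-\alpha\le\Pr\{S_n\le q_n\}\le\Pr\{p(S_n)\le p(q_n)\}\le p(q_n).
\]
Equivalently, $(1-\alpha)\int_{-1/2}^0L\le\alpha\int_0^\infty L$. By (\ref{trunc}) we conclude that $D_{n+1}(q_n+4)\ge0$, as required. \qed

\section{Proof of Theorem \ref{T8}}

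\begin{lemma}\label{Lnormal}
If $\alpha=\Phib(z)$, then $\zeta_n\le n\mu+z\sigma\sqrt n+2.8z^2+5.5$ for all $n$.
\end{lemma}

\begin{proof}
Put
\[
t=n\sigma^2,\qquad c=2.8z^2+4.5,\qquad s=n\mu+z\sqrt t+c+1,\qquad k=t+z\sqrt t+c .
\]
Then $k\ge c-z^2/4>0$. We show that $\pi_n(s)\le\Phib(z)$.

By (\ref{curv}), the quantity $\psi(\theta)-\theta\mu$ is at most $\sigma^2(e^\theta-1-\theta)$ for $\theta>0$, and at least this for $\theta<0$. So $L_n(\theta,s)$ is at least $\exp((k+1)\theta-t(e^\theta-1))$ for $\theta>0$, and at most this for $\theta<0$. Under the substitution $v=e^\theta-1$, this bound times $d\theta$ becomes $(1+v)^ke^{-tv}\,dv$. Also $\ln(1+v)-v+v^2/2$ has the sign of $v$. With $u=v\sqrt k$ we obtain
\begin{equation}\label{ab}
\sqrt k\,a_n(s)\le\int_{-\infty}^0e^{wu}g(u)\,du,\qquad
\sqrt k\,b_n(s)\ge\int_0^\ell e^{wu}g(u)\,du,
\end{equation}
where
\[
g(u)=e^{zu-u^2/2},\qquad w=\frac{k-t}{\sqrt k}-z,\qquad\ell=(\sqrt e-1)\sqrt k .
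\]

From $k\ge2.55z^2+4.5$ and $(\sqrt e-1)^2>0.42$ we get $\ell\ge\max\{1,z\}$. From $|z|\le2\sqrt c$ we get $|\sqrt k-\sqrt t|\le\sqrt c$. Therefore
\[
w\sqrt k=c-z(\sqrt k-\sqrt t)\ge c-|z|\sqrt c\ge0.9c-2.5z^2\ge4.05 .
\]
So $w>0$ and $w\ell\ge2.62$. On $[\ell-\frac12,\ell]$ we have $u\ge\ell/2$, and hence $e^{wu}\ge e^{1.31}>3.7$. By the log-concavity of $\Phib$ and $\ell\ge z$,
\[
\frac{\int_{\ell-1/2}^\ell g}{\int_{\ell-1/2}^\infty g}=1-\frac{\Phib(\ell-z)}{\Phib(\ell-z-\frac12)}\ge1-\frac{\Phib(0)}{\Phib(-\frac12)}>0.276>\frac1{3.7}.
\]
Thus the second integral in (\ref{ab}) is at least $\int_0^\infty g$. The first is at most $\int_{-\infty}^0g$. It follows that $\pi_n(s)\le\int_{-\infty}^0g\big/\int_{-\infty}^\infty g=\Phib(z)$.
\end{proof}

\paragraph{Part (a).} Since $\mu\le1$ and $\sigma(\sqrt{n+1}-\sqrt n)\le\frac14$, Lemma \ref{Lnormal} gives
\[
\zeta_{n+1}+2\le n\mu+z\sigma\sqrt n+\tfrac14|z|+2.8z^2+8.5\le n\mu+z\sigma\sqrt n+3z^2+9 .
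\]
Now use (\ref{goal}). For the other sign, replace $X$ by $1-X$.

\paragraph{Part (b).} Put $\varepsilon=1/(\sigma\sqrt m)$. We may assume that $\varepsilon\le1/15$. Let $W=(S_\tau-\tau\mu)/(\sigma\sqrt\tau)$ and $x(z)=z+\varepsilon(3z^2+9)$. Part (a) gives $\Pr\{W\ge x(z)\}\le\Phib(z)$. As $z$ ranges over $[-1/(6\varepsilon),\infty)$, the value $x(z)$ ranges over $[x_1,\infty)$, where $x_1=9\varepsilon-1/(12\varepsilon)\le-1/(24\varepsilon)$.

For $z$ in this range, there is $u\in[z,x(z)]$ such that
\[
\Pr\{W\ge x(z)\}-\Phib(x(z))\le\Phi(x(z))-\Phi(z)=\varepsilon(3z^2+9)\varphi(u).
\]
If $z\ge0$, then $z\le u$. If $z<0$, then $u\le x(z)\le z/2+0.6$. In both cases $|z|\le2|u|+1.2$, so
\[
(3z^2+9)\varphi(u)\le(12u^2+14.4|u|+13.32)\varphi(u)\le15 .
\]
Here we used $u^2\varphi(u)\le0.3$, $|u|\varphi(u)\le0.25$ and $\varphi(u)\le0.4$.

For $x<x_1$ we have $\Pr\{W\ge x\}-\Phib(x)\le\Phi(x)\le0.4/|x|\le15\varepsilon$. So $\Pr\{W\ge x\}-\Phib(x)\le15\varepsilon$ for all $x$. The same bound holds for $-W$, and the two together prove (b).

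\paragraph{Part (c).} The variables $(X_i-\mu)^2$ lie in $[0,1]$, have mean $\sigma^2$, and have variance at most $\sigma^2$. Put $t=\tau\sigma^2$. By part (a), or trivially if these variables are constant,
\[
V(\mu)>t-z'\sqrt t-3z'^2-9
\]
with probability at least $1-\Phib(z')$. On this event,
\[
\sigma\sqrt\tau=\sqrt t\le z'+\sqrt{V(\mu)+3z'^2+9}\le\sqrt{V(\mu)}+3z'+3 .
\]
Combining this with part (a) for the $X_i$, with both signs, proves (c). \qed

\begin{thebibliography}{99}

\bibitem{Anscombe} F. J. Anscombe, ``Large-sample theory of sequential estimation,'' {\it Proc. Cambridge Philos. Soc.}, vol. 48, 1952.

\bibitem{Armitage} P. Armitage, ``Numerical studies in the sequential estimation of a binomial parameter,'' {\it Biometrika}, vol. 45, 1958.

\bibitem{BHR} J. R. Blum, D. L. Hanson and J. I. Rosenblatt, ``On the central limit theorem for the sum of a random number of independent random variables,'' {\it Z. Wahrsch. Verw. Gebiete}, vol. 1, 1963.

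\bibitem{CarterPollard} A. Carter and D. Pollard, ``Tusn\'ady's inequality revisited,'' {\it Ann. Statist.}, vol. 32, 2004.

\bibitem{Chen} X. Chen, ``A theory of truncated inverse sampling,'' arXiv preprint, 2008.

\bibitem{CP} C. J. Clopper and E. S. Pearson, ``The use of confidence or fiducial limits illustrated in the case of the binomial,'' {\it Biometrika}, vol. 26, 1934.

\bibitem{Englund} G. Englund, ``Remainder term estimate for the asymptotic normality of the number of renewals,'' {\it J. Appl. Probab.}, vol. 17, 1980.

\bibitem{GH} P. W. Glynn and P. Heidelberger, ``Bias properties of budget constrained simulations,'' {\it Oper. Res.}, vol. 38, 1990.

\bibitem{Haldane} J. B. S. Haldane, ``On a method of estimating frequencies,'' {\it Biometrika}, vol. 33, 1945.

\bibitem{Howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, ``Time-uniform, nonparametric, nonasymptotic confidence sequences,'' {\it Ann. Statist.}, vol. 49, 2021.

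\bibitem{LR} D. Landers and L. Rogge, ``The exact approximation order in the central-limit-theorem for random summation,'' {\it Z. Wahrsch. Verw. Gebiete}, vol. 36, 1976.

\bibitem{Margulis} G. A. Margulis, ``Probabilistic characteristics of graphs with large connectivity,'' {\it Problemy Peredachi Informatsii}, vol. 10, 1974.

\bibitem{MTR} D. Martinez-Taboada and A. Ramdas, ``Gaussian-efficient testing by betting on the mean of bounded data,'' arXiv:2608.21694.

\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' {\it IEEE Trans. Inform. Theory}, vol. 32, 1986.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in {\it Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{Ming} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith, ``A triply efficient finite-sample confidence interval for bounded means,'' arXiv:2607.18661.

\bibitem{Orabona} F. Orabona, ``Leave-one-out testing by betting,'' arXiv:2612.40567.

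\bibitem{Pathak} P. K. Pathak, ``Unbiased estimation in fixed cost sequential sampling schemes,'' {\it Ann. Statist.}, vol. 4, 1976.

\bibitem{Robbins} H. Robbins, ``Statistical methods related to the law of the iterated logarithm,'' {\it Ann. Math. Statist.}, vol. 41, 1970.

\bibitem{Russo} L. Russo, ``On the critical percolation probabilities,'' {\it Z. Wahrsch. Verw. Gebiete}, vol. 56, 1981.

\bibitem{Stein} C. Stein, {\it Approximate Computation of Expectations}, Institute of Mathematical Statistics, 1986.

\bibitem{Ting} D. Ting, ``Adaptive threshold sampling,'' arXiv:1708.04970.

\bibitem{Villani} C. Villani, {\it Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{ZD} Zhu and Duchi, arXiv:2609.05360, as described in \cite{Orabona}.

\end{thebibliography}

\end{document}
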